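# The Screening Dimension and the Sample Complexity of Verifying Equilibrium in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial auctions are rarely strategy-proof, so a proposed strategy profile has to be checked for profitable deviations. The sample-based guarantees of Pieroth and Sandholm for this task are exponential in the number of items, and they asked what structure would make them polynomial. We answer this question for the first-price auction with independent private values in $[0,1]$. To the class of bids that an agent's opponents may submit we assign a *screening dimension*: the number of bids that one price menu can separate by a given margin. For every class of monotone bids closed under scaling down, the agent's *ex ante* utility loss can be estimated from polynomially many samples if and only if this dimension is polynomial. The upper bound is linear in the dimension and holds uniformly over the number of bidders. It allows deviations on all bundles and needs no assumption on densities or on the smoothness of strategies. The lower bound is nearly linear in the dimension, at a polynomially related margin, and needs only two bidders. The upper bound extends to VCG-nearest core-selecting payments with a fixed number of bidders. Up to a total variation term, it also extends to values correlated through a hidden finite state. All bounds concern samples, not running time.

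## 1 Introduction

Sellers of many items seldom use a strategy-proof mechanism. They charge winners their bids, or they use core-selecting prices. Predictions of revenue and efficiency then rest on a Bayesian Nash equilibrium (BNE). Such equilibria are rarely known in closed form, so candidates are computed numerically or taken from observed behavior. A candidate is judged by each agent's *utility loss*, the amount the agent could gain by deviating.

Pieroth and Sandholm (2024) showed how to bound the utility loss from samples. For the first-price combinatorial auction with $l$ items and $n$ agents, their bound involves a pseudo-dimension of order $l2^l\log n$ and a dispersion factor $(n+1)^{2l}$. They close by asking whether structure, such as substitutes or complements, gives bounds polynomial in $l$.

One can get polynomial bounds by examining only deviations of a simple form. This does not certify an equilibrium, because bids on bundles that an agent does not want can be profitable (Bosshard and Seuken, 2021). We therefore keep the full action space and ask what must be true of the *opponents'* bids.

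### 1.1 Contributions

Let $\mathcal C$ be a class containing the opponents' bids. Its screening dimension $d_{\mathcal C}(\gamma)$ is the largest number of bids in $\mathcal C$ that can be offered a common menu of priced bundles so that each prefers its own entry by margin $\gamma$.

Let $N_{\mathcal C}(\varepsilon,n)$ be the number of samples needed to estimate an agent's *ex ante* utility loss within $\varepsilon$ under independent private values. For the first-price auction we prove
$$N_{\mathcal C}(\varepsilon,n)=O\!\left(\frac{k^2}{\varepsilon^2}\,d_{\mathcal C}\!\left(\frac{c\varepsilon^2}{k}\right)\log\frac{2k}{\varepsilon}\right),\qquad k=\min\{n,\,l^2/\varepsilon\}.$$
Conversely, if $\mathcal C$ consists of monotone bids, is closed under scaling down, and has $d_{\mathcal C}(\gamma)\ge C/\gamma$, then
$$N_{\mathcal C}(c\gamma^2,2)=\Omega\!\left(\frac{d_{\mathcal C}(\gamma)}{\log d_{\mathcal C}(\gamma)}\right).$$
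Here and below, $c$ and $C$ denote positive absolute constants. The lower bound holds even for telling an $\varepsilon$-BNE from a profile that is not a $3\varepsilon$-BNE. Together, the two bounds characterize polynomial sample complexity (Theorem 7.2).

Substitutes and complements turn out not to be the dividing line. Polynomially many samples suffice when opponents bid on polynomially many bundles, or on a bounded number of kinds of goods, with arbitrary complementarities. Exponentially many can be needed against one additive opponent, or one single-minded opponent whose bundle is unknown.

For fixed $n\ge3$, and classes that also contain a bid for the grand bundle, the same characterization holds under VCG-nearest payments. We also treat private values that are independent given a hidden finite state, with an additional total variation error (Theorem 6.1). For the worst-case *ex interim* loss under independent priors we give an upper bound that is tight when near-ties are rare.

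**Key challenges** The first difficulty is that averaging utilities over the sampled profiles fails even for very simple bids (Example 4.1). We instead recombine the agents' samples and analyze one opponent at a time. Each opponent faces a price menu, however complicated the deviation is.

The second difficulty is that utilities are discontinuous. We bracket them between difference quotients of the optimal reported welfare. As a function of one opponent's bid, this welfare has fat-shattering dimension at most the screening dimension. A random coloring then merges the opponents into a number of groups that does not depend on $n$.

The third difficulty is that the converse must work for an arbitrary class. From any screened family we build an auction whose utility loss is essentially proportional to the distance of an unknown distribution from uniform.

## 2 Related research

**Equilibrium verification** Balcan, Sandholm and Vitercik (2019) estimate the loss from truthful bidding using pseudo-dimension and dispersion. Pieroth and Sandholm (2024) extend this to bi-Lipschitz strategies and interdependent priors. Both obtain exponential bounds for combinatorial auctions. Bosshard et al. (2020) verify equilibria of such auctions given best responses at finitely many valuations. Fu and Lin (2020) learn utilities in single-item auctions, also from products of empirical marginals.

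**Learning revenue-maximizing mechanisms** A first-price package bid is a menu offered to the auctioneer (Bernheim and Whinston, 1986), so best responses resemble optimal pricing. Dughmi, Han and Nisan (2014) prove exponential lower bounds for pricing with correlated values, and Example 4.1 follows their overfitting example. Gonczarowski and Weinberg (2018) prove polynomial bounds for independent items. Our one-opponent-at-a-time step is the hybrid argument of Cai and Daskalakis (2017). Lemma 5.1 is a form of the price-discount argument, usually attributed to Nisan, that appears in Balcan et al. (2005). We know of no earlier parameter that bounds the cost of verification from both sides for general bid classes.

**Other tools** As $\gamma\to0$, the screening dimension becomes the tropical rank of the matrix of bids and bundles (Develin, Santos and Sturmfels, 2005). We also use color coding (Alon, Yuster and Zwick, 1995) and cyclic shifts of samples (Babichenko, Barman and Peretz, 2017). Section 6 enumerates hidden labels as in Ashtiani, Ben-David and Mehrabian (2018), and applies the minimum-distance rule of Yatracos (1985).

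## 3 Preliminaries

### 3.1 The model

There are $n$ agents and a set $M$ of $l$ items. Valuations and bids belong to
$$\mathcal A=\{b:2^M\to[0,1]\mid b(\emptyset)=0\}.$$
Valuations are drawn from an unknown prior. Agent $i$ observes its valuation $\theta_i\in\Theta_i\subseteq\mathcal A$ and bids $\beta_i(\theta_i)$.

For a coalition $I\subseteq[n]$, let $W_I(b)$ be the maximum of $\sum_{j\in I}b_j(T_j)$ over disjoint bundles $T_j$. Write $W=W_{[n]}$. The mechanism chooses an allocation attaining $W$, under any fixed measurable tie-breaking rule. Agent $i$ pays its winning bid minus a discount $\psi_i(b)\in[0,b_i(T_i)]$, and its utility is
$$u_i=\theta_i(T_i)-b_i(T_i)+\psi_i(b)\in[-1,1].$$

A payment rule is *$(r,\Lambda)$-regular* if each agent $i$ has a set $\mathcal R_i$ of at most $r$ coalitions such that
$$|\psi_i(b)-\psi_i(b')|\le\Lambda\max_{I\in\mathcal R_i}|W_I(b)-W_I(b')|.$$

The *first-price* rule has $\psi=0$ and is $(0,0)$-regular.

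The *VCG-nearest* rule (Day and Cramton, 2012) considers discount vectors $q\ge0$ with $\sum_{j\in I}q_j\le W-W_{[n]\setminus I}$ for all $I$. Among those of maximum sum, it picks the one closest in Euclidean distance to $(W-W_{[n]\setminus\{j\}})_j$. This rule is $(2^n,\Lambda_n)$-regular with $\Lambda_n$ depending only on $n$. Indeed, the value of a linear program with a fixed matrix is Lipschitz in the right-hand side. The projection of a point onto a nonempty polyhedron with a fixed matrix is Lipschitz in the point and the right-hand side (Yen, 1995).

Fix an agent $i$. From now on $\theta,b,u,\psi$ refer to this agent, and $y$ denotes the opponents' bids. For a distribution $Q$ of $y$, write $Qf$ for the expectation of $f$, and put
$$\mathrm{BR}_Q(\theta)=\sup_{b\in\mathcal A}Q\,u(\theta,b,\cdot).$$
Let $Q_\theta$ be the law of $y$ given $\theta$. The utility loss at $\theta$ is
$$\ell(\theta)=\mathrm{BR}_{Q_\theta}(\theta)-Q_\theta\,u(\theta,\beta_i(\theta),\cdot).$$
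The *ex ante* loss is $L_{\rm ante}=\mathbb E\,\ell(\theta)$, and the *ex interim* loss is $L_{\rm int}=\sup_{\theta\in\Theta_i}\ell(\theta)$. A profile is an *ex ante* or *ex interim* $\varepsilon$-BNE if the corresponding loss is at most $\varepsilon$ for every agent.

A sample is an independent draw of all valuations and bids.

**Definition 3.1.** For a nonempty $\mathcal C\subseteq\mathcal A$, let $N_{\mathcal C}(\varepsilon,n)$ be the least number of samples from which some algorithm estimates $L_{\rm ante}$ within $\varepsilon$ with probability at least $2/3$. The algorithm may know the strategies. It must succeed for all independent priors and strategy profiles under which the opponents' bids lie in $\mathcal C$.

### 3.2 Results from learning theory

A function class *$t$-shatters* points $x_1,\dots,x_D$ if there are levels $z_a$ with the following property. For every $E\subseteq[D]$, some $f$ in the class has $f(x_a)\ge z_a+t$ for $a\in E$ and $f(x_a)\le z_a-t$ for $a\notin E$. The largest such $D$ is denoted $\mathrm{fat}_t$.

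**Theorem 3.2 (Mendelson and Vershynin, 2003).** Let $\mathcal F$ be a class of functions bounded by $1$ in absolute value. For every probability measure $P$ and $0<t<1$, the class can be covered by at most $(2/t)^{C\,\mathrm{fat}_{ct}(\mathcal F)}$ balls of radius $t$ in $L_2(P)$.

**Theorem 3.3 (Valiant and Valiant, 2011; see also Canonne et al., 2022).** Let $U$ be uniform on $[D]$. There is an absolute constant $0<\alpha<1/4$ such that, for all sufficiently large $D$, distinguishing $d_{\rm TV}(P,U)\le\alpha$ from $d_{\rm TV}(P,U)\ge4\alpha$ with probability $2/3$ requires at least $cD/\log D$ samples from $P$.

## 4 Challenges for polynomial sample bounds

Pieroth and Sandholm approximate the quantity $\sup_b\frac1N\sum_{t}u(\theta,b,y^{(t)})$ on a grid. The next example shows that a sharper analysis of this quantity cannot give the bounds we want.

**Example 4.1.** Consider a first-price auction in which the agent has value $1$ for every bundle containing item $1$, and value $0$ otherwise. Opponent $j\in[l]$ bids $x_j$ for item $j$. The $x_j$ are independent, with $x_1$ uniform on $\{0,1/2\}$ and the others uniform on $\{0,1\}$.

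The best-response utility is at most $1/2$. To see this, fix a bid and $x_2,\dots,x_l$. If the agent loses item $1$ when $x_1=1/2$, its expected utility is at most $1/2$. If it wins the item, it pays at least $1/2$. In that case its bid raises reported welfare by at least $1/2$ when $x_1=0$, so it pays at least $1/2$ then too.

Now let $Z_t=\{j\ge2:x_j^{(t)}=0\}$. With probability at least $1-N^2(3/4)^{l-1}$, none of $Z_1,\dots,Z_N$ is contained in another. Let the agent bid slightly more than $x_1^{(t)}$ on each bundle $\{1\}\cup Z_t$, and zero elsewhere. In sample $t$ it wins the $t$-th bundle, since each of the others displaces a bid of $1$. The empirical supremum therefore has expectation at least $3/4-N^2(3/4)^{l-1}$.

The deviation uses the other items to recognize which sample it faces. It loses this ability if the bids of different opponents come from different samples. What remains is its ability to tell apart the bids of one opponent, which we now measure.

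### 4.1 The screening dimension

**Definition 4.2.** For $0<\gamma\le1$, the *screening dimension* $d_{\mathcal C}(\gamma)$ is the largest $d$ for which there are bids $y_1,\dots,y_d\in\mathcal C$, bundles $S_1,\dots,S_d$ and real prices $p_1,\dots,p_d$ with
$$y_a(S_a)-p_a\ \ge\ y_a(S_{a'})-p_{a'}+\gamma\qquad\text{for all }a\ne a'.\tag{1}$$

Let $\mathcal U$ be the class of all functions $\mathcal C\to[0,3]$ of the form $y\mapsto\max_S\,(y(S)-p(S))$, where $p(S)\in\mathbb R\cup\{+\infty\}$.

**Lemma 4.3.**

1. The screening dimension is subadditive under unions. It is unchanged when $\mathcal C$ is closed under finite pointwise maxima.
2. $\mathrm{fat}_t(\mathcal U)\le d_{\mathcal C}(2t)$ for $0<t\le1/2$.

*Proof.* Condition (1) passes to subfamilies, which gives subadditivity. If $y_a$ is a maximum of bids from $\mathcal C$, replace it by one that attains the maximum at $S_a$. The left side of (1) is unchanged and the right side does not increase.

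For the second part, let $y_1,\dots,y_D$ be $t$-shattered with levels $z_a$. Let $f_a$ realize the set $\{a\}$, and write $f_a(y_a)=y_a(S_a)-p_a$ using a maximizing entry of its menu. For $a'\ne a$,
$$y_a(S_{a'})-p_{a'}\le f_{a'}(y_a)\le z_a-t\le y_a(S_a)-p_a-2t.\qquad\square$$

## 5 Verification under independent priors

In this section $Q_\theta=Q=\bigotimes_{j\ne i}Q_j$, and each $Q_j$ is supported on $\mathcal C$. Fix an $(r,\Lambda)$-regular rule and $\varepsilon\in(0,1)$. Put $k=\min\{n,l^2/\varepsilon\}$ for the first-price rule and $k=n$ otherwise. For a sufficiently small $c$ and a sufficiently large $C$, set
$$\eta=\frac{\varepsilon}{4(1+\Lambda)},\qquad \gamma=\frac{c\,\varepsilon^2}{k(1+\Lambda)(1+r)},\qquad N_0=\frac{Ck^2(1+r)}{\varepsilon^2}\,d_{\mathcal C}(\gamma)\log\frac1\gamma.\tag{2}$$

### 5.1 Bracketing utilities by differences of reported welfare

For $\theta,b\in\mathcal A$ and $h\in\{-\eta,\eta\}$, let $b^h=b+h(\theta-b)$ and
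$$g_{\theta,b,h}(y)=\frac{W(b^h,y)-W(b,y)}{h}+\psi(b,y).$$
The vector $b^\eta$ is a legal bid. The vector $b^{-\eta}$ has entries in $[-1,2]$, and $W$ is defined for it by the same maximum.

Let $\mathcal G$ be the class of these functions. They take values in $[-1,2]$ and are continuous in $(\theta,b)$. For distributions $P,P'$ of $y$, put $\Delta(P,P')=\sup_{g\in\mathcal G}|Pg-P'g|$.

**Lemma 5.1.** For all $\theta,b,y$,
$$g_{\theta,b,-\eta}(y)\ \le\ u(\theta,b,y)\ \le\ g_{\theta,b,\eta}(y)\ \le\ u(\theta,b^\eta,y)+\varepsilon/4.$$
The first inequality is an equality if the allocation chosen at $(b,y)$ is also optimal at $(b^{-\eta},y)$. Moreover, for any $P,P'$,
$$\sup_\theta|\mathrm{BR}_P(\theta)-\mathrm{BR}_{P'}(\theta)|\le\Delta(P,P')+\varepsilon/4.\tag{3}$$

*Proof.* Let $\pi=\theta-b$. Let $T$ and $T'$ be the bundles won with $b$ and $b^\eta$. Keeping the allocation chosen at $b$ gives $W(b^h,y)\ge W(b,y)+h\pi(T)$. Dividing by $h$ proves the first two inequalities and the equality case.

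Keeping the allocation chosen at $b^\eta$ gives $W(b,y)\ge W(b^\eta,y)-\eta\pi(T')$. Hence $g_{\theta,b,\eta}(y)\le\pi(T')+\psi(b,y)$. Each $W_I$ changes by at most $\eta$ between $b$ and $b^\eta$, so
$$u(\theta,b^\eta,y)=(1-\eta)\pi(T')+\psi(b^\eta,y)\ge\pi(T')+\psi(b,y)-(1+\Lambda)\eta.$$
This proves the third inequality. It follows that $\sup_bPg_{\theta,b,\eta}$ lies between $\mathrm{BR}_P(\theta)$ and $\mathrm{BR}_P(\theta)+\varepsilon/4$, which gives (3). $\square$

Letting $\varepsilon\to0$ and using continuity of $g$ shows that the supremum defining $\mathrm{BR}$ can be restricted to rational bids. Thus $\mathrm{BR}$ is measurable, and $L_{\rm ante}$ agrees with the usual supremum over deviating strategies.

### 5.2 Bounding the utility loss via recombined samples

Let $\widehat Q_j$ be the empirical distribution of opponent $j$'s $N$ sampled bids, and let $\widehat Q=\bigotimes_{j\ne i}\widehat Q_j$.

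**Lemma 5.2.** For every $N\ge1$,
$$\mathbb E\,\Delta(Q,\widehat Q)\le10^{-4}\varepsilon\,\big(1+\sqrt{N_0/N}\big).$$

*Proof sketch.* When all opposing bids but one are fixed, each $g\in\mathcal G$ is determined by $r+2$ members of $\mathcal U$. Lemma 4.3 and Theorem 3.2 then control the error from replacing one marginal. Under the first-price rule we first merge the opponents into $O(l^2/\varepsilon)$ random groups, each bidding the pointwise maximum of its members' bids. Appendix A has the full proof. $\square$

Our estimators are
$$\widehat L_{\rm ante}=\frac1N\sum_{t=1}^N\Big(\mathrm{BR}_{\widehat Q}(\theta^{(t)})-u(\theta^{(t)},b^{(t)},y^{(t)})\Big),$$
$$\widehat L_{\rm int}=\sup_{\theta\in\Theta_i}\Big(\mathrm{BR}_{\widehat Q}(\theta)-\widehat Q\,g_{\theta,\beta_i(\theta),-\eta}\Big).$$
Neither uses $\mathcal C$, and only the second needs to know $\beta_i$.

To measure near-ties, consider the probability that the allocation chosen at $b=\beta_i(\theta)$ is not optimal at $b^{-\eta}$. Let $\xi$ be its supremum over $\theta\in\Theta_i$.

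**Theorem 5.3.** Suppose that priors are independent, the payment rule is $(r,\Lambda)$-regular, and the opponents' bids lie in $\mathcal C$. If $N\ge N_0$, then with probability at least $9/10$ all of the following hold.

1. $|\mathrm{BR}_{\widehat Q}(\theta)-\mathrm{BR}_Q(\theta)|\le\varepsilon$ for every $\theta\in\mathcal A$.
2. $|\widehat L_{\rm ante}-L_{\rm ante}|\le\varepsilon$.
3. $L_{\rm int}-\varepsilon\le\widehat L_{\rm int}\le L_{\rm int}+\varepsilon+2\xi$.

*Proof.* By Lemma 5.2 and Markov's inequality, $\Delta(Q,\widehat Q)\le\varepsilon/4$ with probability at least $0.99$. On this event, (3) gives the first claim with error $\varepsilon/2$.

Replacing $\mathrm{BR}_{\widehat Q}$ by $\mathrm{BR}_Q$ therefore changes $\widehat L_{\rm ante}$ by at most $\varepsilon/2$. The result is an average of independent variables in $[-2,2]$ with mean $L_{\rm ante}$. By Chebyshev's inequality it is within $\varepsilon/4$ of its mean with probability at least $0.95$.

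Finally, Lemma 5.1 gives
$$0\le Q\,u(\theta,\beta_i(\theta),\cdot)-Q\,g_{\theta,\beta_i(\theta),-\eta}\le2\xi.$$
Replacing $\widehat Q$ by $Q$ changes $\widehat L_{\rm int}$ by at most $3\varepsilon/4$, which proves the third claim. $\square$

Suppose all agents bid in $\mathcal C$. Taking medians over $O(\log(n/\delta))$ independent runs gives these guarantees for all agents at once, with probability $1-\delta$.

## 6 Verification under priors with a hidden common state

We now let valuations be independent only conditionally on a state $\omega\in[R]$, such as the condition of the market. The state is not recorded in the data. Values remain private, but an agent's valuation now carries information about its opponents.

Following Pieroth and Sandholm, we fix a partition of $\Theta_i$ into $J$ cells. Let $B(\theta)$ be the cell of $\theta$, and let $Q_B$ be the law of $y$ given $\theta\in B$. Put
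$$\tau=\mathbb E_\theta\,d_{\rm TV}(Q_\theta,Q_{B(\theta)}).$$
As in their work, a bound on $\tau$ must come from outside the data.

**Theorem 6.1.** Suppose that valuations are independent given $\omega\in[R]$, the payment rule is $(r,\Lambda)$-regular, and the opponents' bids lie in $\mathcal C$. Let $N_0$ be as in (2). Given $R$ and the partition, one can estimate $L_{\rm ante}$ within $\varepsilon+2\tau$, with probability at least $9/10$, from
$$O\!\left(\frac{R\log(2R)}{\varepsilon^2}\Big(N_0+\frac J{\varepsilon^2}\Big)\right)$$
samples.

*Proof sketch.* We try every assignment of states to a first batch of samples, and recombine bids within each state. The true assignment gives an accurate model by Lemma 5.2. A second batch selects a nearly as accurate model among the candidates. Appendix B has the full proof. $\square$

## 7 Lower bounds and the characterization

Call $\mathcal C$ *admissible* if its bids are monotone under inclusion and $ty\in\mathcal C$ whenever $y\in\mathcal C$ and $t\in[0,1]$. These conditions express free disposal and the freedom to shade. The *grand-bundle bid* offers $1$ for $M$ and $0$ for every other bundle.

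**Theorem 7.1.** There are absolute constants $c_0,c_1,c,C>0$ with the following property. Let $\mathcal C$ be admissible, let $0<\gamma\le1$, and suppose that $d=d_{\mathcal C}(\gamma)\ge C/\gamma$.

1. Under the first-price rule, $N_{\mathcal C}(\varepsilon,2)\ge cd/\log d$ for $\varepsilon=c_0\gamma^2$. This many samples are needed even to distinguish an *ex interim* $\varepsilon$-BNE from a profile that is not an *ex ante* $3\varepsilon$-BNE. In the hard instances, agent 1 has one known valuation and one known bid, not necessarily in $\mathcal C$. Agent 2 has finitely many possible valuations in $\mathcal C$ and bids truthfully.
2. Suppose also that $\mathcal C$ contains the grand-bundle bid and $n\ge3$. Then $N_{\mathcal C}(c_1\gamma,n)\ge c\gamma d/\log d$ under both the first-price and the VCG-nearest rule.

*Proof sketch.* A screened family splits agent 1's problem into many separate pricing problems, each with a high and a low opposing bid. The high bids are equally likely, and the low bids follow an unknown distribution $P$. Agent 1 gains by accommodating a low bid exactly where $P$ exceeds the uniform distribution $U$. Its loss is therefore proportional to $d_{\rm TV}(P,U)$, up to an arbitrarily small error, and Theorem 3.3 applies. Appendix C has the full proof. $\square$

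Adding agent 1's bid to $\mathcal C$ raises the dimension by at most one. Theorem 5.3 thus applies to both agents of the instances in part 1, with essentially the same dimension.

**Theorem 7.2.** For each $l$, let $\mathcal C_l$ be an admissible class on $l$ items. For the first-price auction with independent priors, the following are equivalent.

1. $d_{\mathcal C_l}(\gamma)$ is bounded by a polynomial in $l$ and $1/\gamma$.
2. $\sup_nN_{\mathcal C_l}(\varepsilon,n)$ is bounded by a polynomial in $l$ and $1/\varepsilon$.
3. $N_{\mathcal C_l}(\varepsilon,2)$ is bounded by a polynomial in $l$ and $1/\varepsilon$.

Suppose that each $\mathcal C_l$ contains the grand-bundle bid, and fix $n\ge3$. Then these conditions are also equivalent to a polynomial bound on $N_{\mathcal C_l}(\varepsilon,n)$ under the VCG-nearest rule.

*Proof.* Theorem 5.3 with $k\le l^2/\varepsilon$ gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. By Theorem 7.1(1), either $d<C/\gamma$ or $cd/\log d\le N_{\mathcal C_l}(c_0\gamma^2,2)$. This gives $3\Rightarrow1$.

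For the VCG-nearest rule with fixed $n$, the parameters $r$ and $\Lambda$ are constants. Theorems 5.3 and 7.1(2) give the two directions. $\square$

## 8 Screening dimension of common bid classes

Table 1 lets us apply these results. An XOR bid on a family $\mathcal K$ of nonempty bundles has the form $y(S)=\max\{x_A:A\in\mathcal K,\ A\subseteq S\}$, where an empty maximum is $0$.

**Table 1.** Screening dimensions of classes of bids in $\mathcal A$.

| Class | Screening dimension |
|---|---|
| XOR bids on a fixed family of $K$ bundles | at most $K+1$, and at least $K$ for an antichain |
| Unit-demand bids | at most $l+1$ |
| XOR bids on bundles of at most $q$ items | between $\binom lq$ and $\sum_{j\le q}\binom lj$ |
| Single-minded bids on an arbitrary bundle | at least $\binom l{\lfloor l/2\rfloor}$ |
| Monotone bids on $q$ kinds of identical goods | at most $(l+1)^{q-1}/\gamma$ |
| An $L$-Lipschitz image of $[0,1]^q$, in sup norms | at most $(1+L/\gamma)^q$ |
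| Additive bids | $2^{\Omega(l)}$ for $\gamma\le1/4$ |

**Theorem 8.1.** The bounds in Table 1 hold.

*Proof.* Adding (1) for the pairs $(a,a')$ and $(a',a)$ gives
$$y_a(S_a)+y_{a'}(S_{a'})\ge y_a(S_{a'})+y_{a'}(S_a)+2\gamma.\tag{4}$$

For XOR bids, choose $A_a\in\mathcal K\cup\{\emptyset\}$ with $A_a\subseteq S_a$ and $y_a(A_a)=y_a(S_a)$. If $A_a=A_{a'}$, monotonicity contradicts (4). Conversely, single-minded bids of value $1$ on the members of an antichain satisfy (1) with zero prices. This proves the first four rows.

For identical goods, consider the screened bundles that have given quantities of the first $q-1$ kinds. Order them by the last quantity. By (1) and monotonicity, each price exceeds the previous one by at least $\gamma$. Also by (1), any two prices differ by at most $1-\gamma$. So there are at most $1/\gamma$ such bundles.

For a Lipschitz image, (4) gives $\|y_a-y_{a'}\|_\infty\ge\gamma$. The parameters are therefore $\gamma/L$-separated in $[0,1]^q$.

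For additive bids, form $m=\lfloor l/2\rfloor$ pairs of items. The Gilbert–Varshamov bound gives a binary code of length $m$, relative distance at least $1/4$ and size $2^{\Omega(l)}$. Each codeword selects one item from each pair, defining a bundle $S_a$. The bids $y_a(S)=|S\cap S_a|/m$ satisfy (1) with zero prices and $\gamma=1/4$. $\square$

For example, $O(n^2K\varepsilon^{-2}\log(n/\varepsilon))$ samples suffice in the first-price auction against independent XOR bids on $K$ bundles. This covers Example 4.1 with $K=l$. For two agents, an antichain of $K$ bundles and a small constant $\varepsilon$, the sample complexity lies between $\Omega(K/\log K)$ and $O(K)$.

The last row also shows that arbitrary correlation cannot be allowed. In a first-price auction, an additive opponent affects the agent exactly as $l$ correlated single-item opponents do.

## 9 Conclusions and future research

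In first-price combinatorial auctions with independent private values, the screening dimension of an admissible bid class decides whether the *ex ante* utility loss can be estimated from polynomially many samples. The exponential size of the deviating agent's action space is not an obstacle. Obtaining the polynomial bounds does require a change of estimator.

Several questions remain. Our upper and lower bounds use different margins, so they do not determine the exact dependence on $\varepsilon$. Our bound for VCG-nearest payments grows at least exponentially in $n$, and we do not know whether this is necessary. Lemma 5.1 requires the agent to know its own valuation, so common values are not covered. Finally, our estimators optimize over all bids, and we have not determined when this can be done efficiently.

## A Proof of Lemma 5.2

In this appendix, $c'$ and $C'$ are absolute constants that do not depend on the choices in (2).

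**One opponent.** Fix an opponent $j$ and the bids $z$ of the remaining opponents. Let $I$ be a coalition, and let $b'$ be $b$ or $b^h$. We claim that
$$y_j\mapsto W_I(b',y_j,z)-W_{I\setminus\{i,j\}}(z)$$
belongs to $\mathcal U$. It is nonnegative because $i$ and $j$ can be given nothing. It is at most $3$ because their bids contribute at most $2+1$. If $j\in I$, maximizing over the rest of the allocation for each bundle of $j$ gives the required form. Otherwise the function is constant, which corresponds to a menu containing only $\emptyset$. Note that the subtracted term does not depend on $(\theta,b,h)$.

Let $0<t<1$. By Lemma 4.3 and Theorem 3.2, we can partition $\mathcal U$ into at most $(2/t)^{C'd_{\mathcal C}(c't)}$ parts of $L_1(\widehat Q_j)$-diameter at most $t$.

Classify the triples $(\theta,b,h)$ by $h$ and by the parts containing the functions that correspond to $W(b^h,\cdot,z)$, to $W(b,\cdot,z)$, and to $W_I(b,\cdot,z)$ for $I\in\mathcal R_i$. Within one class, the functions $g(\cdot,z)$ differ in $L_1(\widehat Q_j)$ by at most
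$$(2/\eta+\Lambda r)\,t\le8(1+\Lambda)(1+r)\,t/\varepsilon.$$
Since $|g|\le2$, symmetrization and Massart's finite-class inequality give, for every $z$,
$$\mathbb E\sup_{g\in\mathcal G}\big|(Q_j-\widehat Q_j)\,g(\cdot,z)\big|\le\frac{16(1+\Lambda)(1+r)\,t}{\varepsilon}+C'\sqrt{\frac{(1+r)\,d_{\mathcal C}(c't)\log(2/t)}N}.\tag{5}$$

**Several opponents.** Suppose there are $K$ opponents, numbered $1,\dots,K$. Then
$$Q-\widehat Q=\sum_{j=1}^K\widehat Q_{<j}\otimes(Q_j-\widehat Q_j)\otimes Q_{>j}.$$
In the $j$-th term, move the supremum over $g$ inside the integral over the other coordinates. Since $\widehat Q_j$ is independent of $\widehat Q_{<j}$, we can apply (5). Hence $\mathbb E\Delta(Q,\widehat Q)$ is at most $K$ times the right side of (5).

Take $t=\gamma/c'$. For $c$ small and then $C$ large in (2), we obtain
$$\mathbb E\,\Delta(Q,\widehat Q)\le10^{-5}\varepsilon\,\big(1+\sqrt{N_0/N}\big)\qquad\text{whenever }K\le2\cdot10^5\,k.\tag{6}$$
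We choose $C$ so that (6) also holds for bid classes of dimension at most $2d_{\mathcal C}(\gamma)$. This proves the lemma when $k=n$.

**Many opponents under the first-price rule.** Now let $k=l^2/\varepsilon<n$, and put $K=\lceil10^5k\rceil$. Give each opponent $j$ an independent uniform color $\chi(j)\in[K]$. For each color, take the pointwise maximum of the bids of that color, or the zero bid if there are none. Call the resulting profile $y^\chi$. By Lemma 4.3, its bids lie in a class of dimension at most $d_{\mathcal C}(\gamma)+1$. We evaluate $W$ and $g$ at $y^\chi$ in the auction with $K$ opponents.

We always have $W(b',y^\chi)\le W(b',y)$, since a color's bundle can be given to its highest bidder. An optimal allocation at $(b',y)$ gives nonempty bundles to at most $l$ opponents. If their colors are distinct, equality holds. This fails with probability at most $l^2/(2K)$.

Apply this to $b'=b$ and $b'=b^h$. Under the first-price rule $|g|\le1$, so for every $g$ and $y$,
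$$|g(y)-\mathbb E_\chi\,g(y^\chi)|\le2l^2/K.$$
Let $Q^\chi$ and $\widehat Q^\chi$ be the laws of $y^\chi$ under $Q$ and $\widehat Q$. Then
$$\Delta(Q,\widehat Q)\le4l^2/K+\mathbb E_\chi\,\Delta(Q^\chi,\widehat Q^\chi).\tag{7}$$

Fix $\chi$ and index the samples by $\mathbb Z_N$. For any shifts $\sigma_j\in\mathbb Z_N$, the $N$ profiles $(y_j^{(a+\sigma_j)})_j$, $a\in\mathbb Z_N$, are independent draws from $Q$. Merge each of them by color, and let $\widehat Q^{\chi,\sigma}$ be the product of the $K$ resulting empirical marginals. Since $Q^\chi$ is a product distribution, (6) bounds $\mathbb E\Delta(Q^\chi,\widehat Q^{\chi,\sigma})$.

If the shifts are independent and uniform, a draw from $\widehat Q^{\chi,\sigma}$ uses an independent uniform sample index for each opponent. Thus $\widehat Q^\chi=\mathbb E_\sigma\widehat Q^{\chi,\sigma}$. By convexity of $\Delta$, (6) also bounds $\mathbb E\Delta(Q^\chi,\widehat Q^\chi)$. Substituting into (7) and using $4l^2/K\le4\cdot10^{-5}\varepsilon$ completes the proof. $\square$

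## B Proof of Theorem 6.1

Let $w(B,\omega)$ be the joint probability of a cell and a state. Let $Q^\omega$ be the law of $y$ given $\omega$, which is a product distribution. By conditional independence, the law of $(B(\theta),y)$ is
$$H^*=\sum_{B,\omega}w(B,\omega)\,\delta_B\otimes Q^\omega.$$
Let $\mathcal F$ consist of the functions $f(B,y)=\pm g_B(y)$, with a sign and a function $g_B\in\mathcal G$ chosen for each cell. Put $\|H-H'\|=\sup_{f\in\mathcal F}|Hf-H'f|$.

**Candidates.** Draw $m=\lceil R(N_0+10^8J/\varepsilon^2)\rceil$ samples. Each of the $R^m$ assignments of states to these samples defines a candidate $\sum_{B,\omega}\widehat w(B,\omega)\,\delta_B\otimes\widehat Q^\omega$. Here $\widehat w$ is the empirical frequency, and $\widehat Q^\omega$ recombines the $m_\omega$ samples assigned to $\omega$. States with $m_\omega=0$ are omitted.

From now on, let $\widehat w$, $m_\omega$ and $\widehat Q^\omega$ refer to the true assignment, and let $H_0$ be its candidate. Then
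$$\|H_0-H^*\|\le X:=2\|\widehat w-w\|_1+\sum_\omega\frac{m_\omega}m\,\Delta(Q^\omega,\widehat Q^\omega).$$
We have $\mathbb E\|\widehat w-w\|_1\le\sqrt{JR/m}\le10^{-4}\varepsilon$. Conditionally on the states, Lemma 5.2 applies to each $\omega$. By Cauchy–Schwarz, the last sum has expectation at most $10^{-4}\varepsilon(1+\sqrt{RN_0/m})$. Hence $\mathbb EX\le4\cdot10^{-4}\varepsilon$, and $X\le\varepsilon/50$ with probability at least $0.98$.

**Selection.** For each pair of candidates, pick an $f\in\mathcal F$ attaining their distance. It exists by compactness and continuity. This gives at most $R^{2m}$ test functions.

Draw $O(m\log(2R)/\varepsilon^2)$ new samples. By Hoeffding's inequality, with probability at least $0.98$ every test function has sample mean within $\varepsilon/50$ of $H^*f$. Score each candidate by its largest discrepancy from these sample means, and let $\widehat H$ have the least score.

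The score of $H_0$ is at most $2\varepsilon/50$. The test function of the pair $(\widehat H,H_0)$ then gives $\|\widehat H-H_0\|\le4\varepsilon/50$. Therefore $\|\widehat H-H^*\|\le\varepsilon/10$.

**Estimation.** Let $\widehat Q_B$ be the law of $y$ given $B$ under $\widehat H$, chosen arbitrarily if $B$ has mass zero. All candidates have the same marginal on cells, and $|g|\le2$. Thus
$$\sum_B\Pr(\theta\in B)\,\Delta(Q_B,\widehat Q_B)\le\|\widehat H-H^*\|+2\|\widehat w-w\|_1\le\varepsilon/4.$$
Since $|u|\le1$, replacing $Q_\theta$ by $Q_{B(\theta)}$ changes the best-response utility by at most twice their total variation distance. Together with (3), this gives
$$\mathbb E_\theta\big|\mathrm{BR}_{\widehat Q_{B(\theta)}}(\theta)-\mathrm{BR}_{Q_\theta}(\theta)\big|\le2\tau+\varepsilon/2.$$
Output the average of $\mathrm{BR}_{\widehat Q_{B(\theta)}}(\theta)-u(\theta,b,y)$ over $O(1/\varepsilon^2)$ further samples. Its sampling error is at most $\varepsilon/4$ with probability at least $0.98$. A union bound finishes the proof. $\square$

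## C Proof of Theorem 7.1

### C.1 The common construction

Take $d$ bids satisfying (1), and put $e_a=y_a(S_a)-p_a$. Applying (1) to $y_{a'}$ gives
$$y_a(S_a)-y_{a'}(S_a)\ge\gamma+e_a-e_{a'}.$$
The left side is at most $1$, so the $e_a$ lie in an interval of length $1-\gamma$. Some interval of length $\gamma/2$ therefore contains at least $\gamma d/2$ of them.

Keep these bids and halve them. With $s=\gamma/8$, we obtain bids $y_0,\dots,y_D\in\mathcal C$, all bounded by $1/2$, such that $\gamma d/4\le D<d$ and
$$y_{a'}(S_a)\le y_a(S_a)-2s\qquad\text{for }a\ne a'.\tag{8}$$
Number them so that $V=y_0(M)$ is the largest of the values $y_a(M)$. By (8), the bundles $S_1,\dots,S_D$ are distinct, nonempty and different from $M$.

For $a\in[D]$, define
$$\kappa_a=y_a(S_a)-s\ge s,\qquad t_a=1-\frac{s}{2y_a(S_a)},\qquad y_a^-=t_ay_a\in\mathcal C.$$
Thus $y_a(S_a)=\kappa_a+s$ and $y_a^-(S_a)=\kappa_a+s/2$.

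Put $\kappa(\emptyset)=0$. For $S\ne\emptyset$, put
$$\kappa(S)=\min\big(\{1\}\cup\{\kappa_a:a\in[D],\ S\subseteq S_a\}\big).$$
Agent 1 has the monotone valuation $\theta(T)=1-\kappa(M\setminus T)$. It belongs to $\mathcal A$ because $\kappa(M)=1$. Write $\sigma_y(S)=y(S)-\kappa(S)$ for the surplus from leaving $S$ to an opponent who bids $y$.

**Lemma C.1.** Let $S$ be a bundle and $a\in[D]$.

1. If $S\ne\emptyset$, then $\sigma_{y_0}(S)\le-s$.
2. $\sigma_{y_a}(S)\le s$.
3. If $x=\sigma_{y_a^-}(S)>0$, then $x\le s/2$ and $y_a(S)-y_a^-(S)\ge x$.

*Proof.* The case $S=\emptyset$ is trivial, so let $S\ne\emptyset$. Suppose that $\kappa(S)=1$, or that $\kappa(S)=\kappa_{a'}$ with $S\subseteq S_{a'}$ and $a'\ne a$. Then $y_a\le1/2$, monotonicity and (8) give $\sigma_{y_a^-}(S)\le\sigma_{y_a}(S)\le-s$. The same argument applies to $y_0$, for which it covers all cases.

Otherwise $S\subseteq S_a$ and $\kappa(S)=\kappa_a$. Then $\sigma_{y_a}(S)\le s$ and $x\le s/2$. Moreover, $2t_a-1=\kappa_a/y_a(S_a)$, so $(2t_a-1)y_a(S)\le\kappa_a$. This rearranges to $(1-t_a)y_a(S)\ge x$. $\square$

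In both instances below, agent 2 bids $y_a$ with probability $\mu$ and $y_a^-$ with probability $\nu_a$. We will write agent 1's utility from a bid $b$ against $y$ as a constant plus
$$\sigma_y(S_y)-\lambda\rho(y).\tag{9}$$
Here $\lambda>0$, and $\rho(y)\ge0$ is the reported welfare minus a constant. Whenever $S_y\ne\emptyset$, the reported welfare equals $b(M\setminus S_y)+y(S_y)$.

Under these conditions, the pair $\{y_a,y_a^-\}$ contributes at most
$$\mu s+\frac s2\,(\nu_a-\lambda\mu)_+\tag{10}$$
to the expectation of (9). To see this, let $S=S_{y_a^-}$ and $x=\sigma_{y_a^-}(S)$. If $x\le0$, the contribution is at most $\mu s$. If $x>0$, the allocation used against $y_a^-$ is also available against $y_a$. Lemma C.1 then gives $\rho(y_a)\ge\rho(y_a^-)+x\ge x$. The contribution is at most $\mu(s-\lambda x)+\nu_ax$, and $x\le s/2$ yields (10).

### C.2 Two agents

Let $P$ be an unknown distribution on $[D]$. Put $\mu=s/(2D)$ and $\nu_a=sP(a)/2$. With the remaining probability $1-s$, agent 2 bids $y_0$. Its valuation always equals its bid.

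If agent 1 wins $T$ against $y$, monotonicity of $y$ gives $W(b,y)=b(T)+y(M\setminus T)$. Its utility is therefore $1+\sigma_y(M\setminus T)-W(b,y)$.

**Upper bound on the best response.** Suppose that $b$ does not win $M$ against $y_0$. By Lemma C.1 and $W(b,y_0)\ge V$, its expected utility is at most
$$(1-s)(1-V-s)+s\le1-V.$$

Suppose instead that $b$ wins $M$ against $y_0$. Then $b(M)\ge V$, so $\rho(y)=W(b,y)-V\ge0$ for every $y$. The utility is $1-V$ plus (9), with $\lambda=1$ and $S_y=M\setminus T$. Against $y_0$, the term (9) is at most zero. Summing (10), we obtain in both cases
$$\mathrm{BR}_Q(\theta)\le1-V+\frac{s^2}2+\frac{s^2}4\,d_{\rm TV}(P,U).\tag{11}$$

**Attainment.** Let $0<\zeta<s/2$, and choose prices $q_a\in\{\kappa_a+s,\ \kappa_a+s/2\}$. Bid $V+\zeta$ on $M$, bid $V+2\zeta-q_a$ on each $M\setminus S_a$, and bid zero elsewhere. This is a legal bid because $q_a\le y_a(S_a)\le V\le1/2$.

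By (8), agent 1 wins $M\setminus S_a$ against $y_a$. It also wins this bundle against $y_a^-$ if $q_a$ is the lower price. In all other cases it wins $M$. Each of these outcomes is strict, so tie-breaking plays no role.

The utility is $1-V+(q_a-\kappa_a)-2\zeta$ from $M\setminus S_a$, and $1-V-\zeta$ from $M$. Choose the lower price exactly when $\nu_a>\mu$, and let $\zeta\to0$. This shows that (11) is an equality.

**The profile to be verified.** Let agent 1 use the bid above with every $q_a=\kappa_a+s=y_a(S_a)$. This bid does not depend on $P$. With $A=s^2/4$, agent 1's loss lies in
$$\big[A\,d_{\rm TV}(P,U),\ A\,d_{\rm TV}(P,U)+2\zeta\big].\tag{12}$$

Agent 2 has utility zero. To win a nonempty bundle $S$, it must bid at least $V+\zeta$, or at least $y_a(S_a)-\zeta$ for some $a\in[D]$ with $S\subseteq S_a$. Each of its valuations is at most $V$ on every bundle, and at most $y_a(S_a)$ on subsets of $S_a$. Its *ex interim* loss is therefore at most $\zeta$.

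Take $\alpha$ from Theorem 3.3, and set $\zeta=A\alpha/8$ and $\varepsilon=5A\alpha/4$. Then $\varepsilon=c_0\gamma^2$ for an absolute constant $c_0$. If $d_{\rm TV}(P,U)\le\alpha$, the profile is an *ex interim* $\varepsilon$-BNE. If $d_{\rm TV}(P,U)\ge4\alpha$, agent 1's loss exceeds $3\varepsilon$. An estimate of that loss within $\varepsilon$ separates the two cases.

**Counting samples.** Simulating one auction sample requires a draw from $P$ only with probability $s/2$. By Markov's inequality, simulating $N$ samples takes at most $5sN$ draws with probability at least $9/10$. Stop the simulation if it needs more. The resulting test succeeds with probability at least $2/3-1/10>1/2$, and a majority over constantly many repetitions restores probability $2/3$.

The assumption $d\ge C/\gamma$ makes $D$ large enough for Theorem 3.3, which gives $sN=\Omega(D/\log D)$. Since $2sd\le D<d$, we conclude that $N=\Omega(d/\log d)$.

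### C.3 Three or more agents

Agent 3 always submits the grand-bundle bid, and any further agents bid zero. Let $\lambda=1$ for the first-price rule and $\lambda=1/2$ for the VCG-nearest rule. Agent 2 never bids $y_0$, and
$$\mu=\frac1{(1+\lambda)D},\qquad\nu_a=\frac{\lambda P(a)}{1+\lambda}.$$

Put $\rho=W-1\ge0$. Since bids are at most $1$, we have $W_{\{3\}}=W_{\{1,3\}}=W_{\{2,3\}}=1$. If $\rho=0$, agent 1's discount is zero. If $\rho>0$, the feasible VCG-nearest discounts are exactly those in which agents 1 and 2 share at most $\rho$ and the others receive nothing. Both agents have VCG discount $\rho$, so each receives $\rho/2$. Under either rule, therefore, $\psi=(1-\lambda)\rho$.

If agent 1 wins $T\ne\emptyset$, its utility is (9) with $S_y=M\setminus T$. If it wins nothing, then $\rho=0$ and its utility is (9) with $S_y=\emptyset$. Summing (10) gives
$$\mathrm{BR}_Q(\theta)\le\frac s{1+\lambda}+A\,d_{\rm TV}(P,U),\qquad A=\frac{\lambda s}{2(1+\lambda)}\ge\frac s6.$$

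To approach this bound, bid $1+\zeta-q_a$ on each $M\setminus S_a$ and zero elsewhere, with $q_a$ and $\zeta$ as before. The higher price earns $s-\lambda\zeta$ against $y_a$ and nothing against $y_a^-$. The lower price earns $s-\lambda(s/2+\zeta)$ against $y_a$ and $s/2-\lambda\zeta$ against $y_a^-$. The better choice attains (10) as $\zeta\to0$.

The bid with all prices high therefore has a loss in the interval (12), with the new value of $A$. Take $\zeta=A\alpha/8$. An estimate within $5\alpha s/24=c_1\gamma$ then separates the two cases of Theorem 3.3. Each auction sample uses at most one draw from $P$, so
$$N=\Omega(D/\log D)=\Omega(\gamma d/\log d).\qquad\square$$
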